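# Avoiding balls in Euclidean space requires $n^{d/2-o(d)}$ time under SETH

Claude

*Autonomous unpublished manuscript*

For fixed $d\ge3$, one can decide whether $n$ balls cover a box in $\mathbb R^d$ in $O(n^{\lceil d/2\rceil})$ time by constructing their power diagram. Assuming the Strong Exponential Time Hypothesis (SETH), we prove that this exponent is asymptotically optimal. For every $\varepsilon>0$ and every sufficiently large fixed $d$, there is no $O(n^{(1/2-\varepsilon)d})$ algorithm, even for congruent balls. The same holds for the largest empty ball, for the width of a point set, and for maximizing the Euclidean norm over a polytope. Under the same hypothesis, the exponent of the box covering question is exactly 2 when $d=4$. Finally, again under SETH, finding a point covered by the fewest or the most balls requires $n^{d-o(1)}$ time for Euclidean balls and $n^{d-o(d)}$ time for $L_1$-balls.

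## 1. Introduction

This paper is concerned with the time needed to decide whether a box $Q\subseteq\mathbb R^d$ contains a point lying in none of $n$ given balls.

Crama and Ibaraki [9] call this the *feasibility problem*. They study it together with the problems of finding a least or a most covered point. In their marketing model, the balls are the zones of attraction of existing products, and an uncovered point is a niche in the market. They prove that all these problems are NP-hard when $d$ is part of the input, and they obtain tight bounds for $d=1$. For larger fixed $d$, they solve the feasibility problem by inspecting every vertex of a power diagram. With Chazelle's convex hull algorithm [7], this takes $O(n^{\lceil d/2\rceil})$ time for $d\ge3$.

Vertex enumeration is also the standard exact method for largest empty balls, for the width of a point set, and for convex maximization over a polytope. All these problems have short answers, so it is natural to ask whether the enumeration can be avoided. Knauer, König and Werner [15] proved that norm maximization is W[1]-hard with respect to $d$. Their reduction excludes time $n^{o(d)}$ under the Exponential Time Hypothesis, but leaves the coefficient of $d$ open. Erickson [10] proved that $\Omega(n^{\lceil d/2\rceil-1})$ sidedness queries are needed to test whether a convex hull is simplicial; this concerns a restricted class of algorithms. Our main result is that, under SETH, the coefficient of $d$ for the problems above tends to $1/2$, with no restriction on the algorithm.

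The proof encodes the truth assignments of a formula as vertices of a deformed product of $K$ polygons in $\mathbb R^{2K}$. Ordinary products of polygons are used in [15], and deformed products are studied by Amenta and Ziegler [1]. Here the deformation performs multiplications, so that a single linear equation can test all the clauses at once. To this end we pack Boolean vectors into integers, building on Williams [19], Chen [8], and especially Saha, Xu and Ye [17].

As for most covered points, the planar problem is 3SUM-hard [2], and Petručeņa [16] gives a reduction from affine degeneracy testing in dimension $d$. Fischer [11] has recently studied hardness beyond 3SUM for geometric problems, and the Euclidean part of our theorem 3 may overlap with that work.

Section 2 states the problems. Section 3 constructs the packing, and section 4 constructs the polytope. The main theorem is proved in section 5. In section 6, elementary arguments give, again under SETH, a bound for feasibility that is tight in dimension four, as well as bounds for least and most covered points. The latter include the $L_1$-norm, about which [9] asks.

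## 2. Definitions and statement of the problems

Let $Q\subseteq\mathbb R^d$ be a closed axis-parallel box. Let $B_1,\dots,B_n$ be balls, given by their centres $c_i$ and squared radii $r_i^2$. All our results hold both for closed and for open balls. The problems of [9] are the following.

**Feasibility:** Decide whether some point of $Q$ lies in none of the balls.

**Minimum (maximum) covering:** Find a point of $Q$ lying in the fewest (most) balls.

We also consider three related problems, in which the squared optimum is to be returned.

**Largest empty ball:** Given $n$ points, maximize over $x\in Q$ the distance from $x$ to the nearest one.

**Norm maximization:** Maximize $\|x\|$ over a polytope given by $n$ linear inequalities.

**Width:** Find the least distance between two parallel hyperplanes enclosing $n$ given points $p_i$.

The dimension is always fixed, and the data are rational numbers of at most $\beta$ bits. We write $O^*(n^\gamma)$ for $n^\gamma(\beta+\log n)^{O(1)}$. The *exponent* of a problem is the infimum of the numbers $\gamma$ for which it can be solved in $O^*(n^\gamma)$ time. A rational number is *short* if it has $O(\beta)$ bits.

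Feasibility amounts to maximizing the convex function $\|x\|^2-s$ subject to $x\in Q$ and $s\ge2c_i\cdot x-\|c_i\|^2+r_i^2$ for all $i$. The largest empty ball is the case $r_i=0$. The width is found by maximizing $\|u\|$ subject to $s\le u\cdot p_i\le s+1$. By [7], these problems and norm maximization therefore have exponent at most $\lceil d/2\rceil$.

SETH [12] states that for every $\varepsilon>0$ there is a $w$ such that $w$-SAT on $N$ variables cannot be solved in $O(2^{(1-\varepsilon)N})$ time. Our reductions are deterministic. If SETH is assumed for randomized algorithms, then our conclusions hold for them too.

Call a CNF formula *$\Delta$-sparse* if every clause has at most $\Delta$ variables and every variable occurs in at most $\Delta$ clauses. Two variables are *neighbours* if they share a clause, so each variable has fewer than $\Delta^2$ neighbours. We add a bounded number of dummy variables whenever $N$ has to be divisible by a constant. Two known facts will be used.

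**(A)** Under SETH, for every $\varepsilon>0$ there is a $\Delta\ge2$ such that satisfiability of $\Delta$-sparse formulas cannot be decided in $O(2^{(1-\varepsilon)N})$ time. This follows from the sparsification lemma [5, 13].

**(B)** If $h\ge\Delta^2$ divides $N$, then the variables of a $\Delta$-sparse formula can be split in polynomial time into $h$ classes of equal size, none containing two neighbours. This is the algorithmic Hajnal–Szemerédi theorem [14].

## 3. Packing Boolean vectors into integers

Let $U=(u_{st})$ be an $m\times f$ array of vectors in $\{0,1\}^r$, and let $\varphi$ map $\{0,1\}^r$ into a commutative ring. Denoting the coordinatewise product by $\circ$, put

$$\langle U\rangle=\sum_{s=1}^m u_{s1}\circ\dots\circ u_{sf},\qquad \varphi[U]=\sum_{s=1}^m\varphi(u_{s1})\cdots\varphi(u_{sf}).$$

We call $\varphi$ *$(m,f)$-faithful* if $\varphi[U]$ determines $\langle U\rangle$.

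We need faithful maps into integers of $O(r\log m)$ bits. Chinese remaindering [8, 19] loses a factor that grows with $r$. Saha, Xu and Ye [17] removed this loss for inner products, by using number fields with split primes and rounding one embedding. We follow their plan, but we need many factors and a single integer per vector. We rely on two further known results.

**(C)** There are a prime $p$ and a constant $\rho\ge1$ with the following property. For every power of two $r\ge2$, some totally real number field of degree $r$ has discriminant at most $\rho^r$, and $p$ splits completely in it. Such fields are found in the infinite 2-class field tower, split at $p$, of a real quadratic field in which $p$ splits and sufficiently many primes ramify (Golod–Shafarevich; see [18]).

**(D)** If all nonzero vectors in the dual of a lattice $\mathcal L\subseteq\mathbb R^r$ have length at least $\lambda$, then every point of $\mathbb R^r$ is within distance $r/(2\lambda)$ of $\mathcal L$ (Banaszczyk [3]).

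**Lemma 1.** For every $f$ there is a constant $C$ such that, for all $m\ge2$ and all powers of two $r\ge2$, there is an $(m,f)$-faithful map $\psi:\{0,1\}^r\to\{1,\dots,m^{Cr}\}$.

**Proof.** Let $\mathcal O$ be the ring of integers of the field in (C). Its real embeddings $\sigma=(\sigma_1,\dots,\sigma_r)$ map $\mathcal O$ onto a lattice in $\mathbb R^r$, whose covering radius we bound as in [4]. The dual lattice is the image of the inverse different, whose nonzero elements have norm at least $\rho^{-r}$ in absolute value. By the inequality of arithmetic and geometric means, nonzero dual vectors have length at least $\sqrt r/\rho$. By (D), every point is within distance $\rho\sqrt r$ of $\sigma(\mathcal O)$.

Let $q\le pm$ be the least power of $p$ exceeding $m$, and put $H=q\rho\sqrt r$. Since $p$ splits completely, the ring $\mathcal O/q\mathcal O$ is isomorphic to $(\mathbb Z/q)^r$. For $u\in\{0,1\}^r$, choose $\alpha(u)\in\mathcal O$ in the residue class $u$, with $\sigma(\alpha(u))$ within distance $H$ of $(2H,0,\dots,0)$. Then

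$$\sigma_1(\alpha(u))>0,\qquad \|\sigma(\alpha(u))\|\le3H.$$

Suppose that $\langle U\rangle\ne\langle U'\rangle$. Both vectors have entries in $\{0,\dots,m\}$, so they differ modulo $q$. Hence $\delta=\alpha[U]-\alpha[U']$ is a nonzero algebraic integer, and $\prod_j|\sigma_j(\delta)|\ge1$.

Let $\mu_j=1+\sum_u\sigma_j(\alpha(u))^2$, where $u$ runs over the $2mf$ entries of the two arrays. Then $|\sigma_j(\delta)|\le2m\mu_j^{f/2}$, and the average of the $\mu_j$ is at most $1+18mfq^2\rho^2$. The inequality of the means gives

$$\prod_{j\ge2}|\sigma_j(\delta)|\le\prod_{j\ge1}2m\mu_j^{f/2}\le E^r,\qquad\text{where } E=2m(1+18mfq^2\rho^2)^{f/2}.$$

Therefore $|\sigma_1(\delta)|\ge E^{-r}$.

Now put $\Theta=2mf(4H)^fE^r$ and $\psi(u)=\lceil\Theta\,\sigma_1(\alpha(u))\rceil$. Every array $U$ satisfies

$$0\le\Theta^{-f}\psi[U]-\sigma_1(\alpha[U])\le mf(4H)^{f-1}/\Theta<E^{-r}.$$

It follows that $\psi[U]\ne\psi[U']$. Finally, $1\le\psi(u)\le4H\Theta\le m^{Cr}$, with $C$ depending only on $f$. □

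The next lemma makes the packing effective, without any computation in number fields.

**Lemma 2.** For every $f$ there is a constant $C'$ such that the following holds for each fixed $m\ge2$. Given $\ell\ge16$, one can construct in $2^{o(\ell)}$ time an $(m,f)$-faithful map $\varphi:\{0,1\}^\ell\to\{1,\dots,m^{C'\ell}\}$. Evaluating $\varphi$, and recovering $\langle U\rangle$ from $\varphi[U]$, then take time polynomial in $\ell$.

**Proof.** Let $r$ be the power of two with $\frac14\log_2\ell<r\le\frac12\log_2\ell$. Find a map $\psi$ as in lemma 1 by exhaustive search. There are $2^{O(\sqrt\ell\log\ell)}$ candidates, and each is tested on $2^{rmf}=\ell^{O(1)}$ arrays. The successful test also provides a decoding table.

Cut each $u\in\{0,1\}^\ell$ into $J=\lceil\ell/r\rceil$ pieces $u^1,\dots,u^J$ of length $r$, padding with zeros. Let $p_1,\dots,p_J$ be the first $J$ primes exceeding $m^{1+Cfr}$. Since $J\le2^{4r}$, each of them is at most $m^{O(r)}$. Their product is thus at most $m^{C'\ell}$, with $C'$ depending only on $f$.

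Let $\varphi(u)$ be the least positive integer congruent to $\psi(u^j)$ modulo $p_j$ for all $j$. If $U^j$ is the array of the $j$th pieces of $U$, then $\psi[U^j]<p_j$. So $\psi[U^j]$ is the remainder of $\varphi[U]$ modulo $p_j$, and the table yields $\langle U^j\rangle$. □

## 4. From formulas to polytopes

Let $V_1,\dots,V_h$ be disjoint sets of $g$ indices each, called *layers*, and put $K=gh$. A *path* is an element of $V_1\times\dots\times V_h$. We use the following intermediate problem.

**Path sum:** We are given a nonempty list $T_i$ of positive integers for each index $i$, a positive integer $A_{ji}$ for all $j\in V_{l-1}$ and $i\in V_l$ ($2\le l\le h$), and a target $S$. Decide whether there are $t_i\in T_i$ such that

$$\Phi(t):=\sum_{(i_1,\dots,i_h)}t_{i_1}A_{i_1i_2}t_{i_2}\cdots A_{i_{h-1}i_h}t_{i_h}=S,$$

where the sum is over all paths.

In the next statement, it is essential that $c$ does not depend on $g$.

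**Proposition 1.** Let $\Delta\ge2$ and $h=\Delta^2$. There is a constant $c=c(\Delta)$ such that the following holds for each fixed $g\ge2$. A $\Delta$-sparse formula with $N=Kb$ variables can be transformed, in $O(K^{cb})$ time, into at most $K^{cb}$ path sum instances. The formula is satisfiable if and only if one of them is a Yes-instance. All lists have at most $2^b$ elements, and all numbers are at most $K^{cb}$.

**Proof.** Split the variables into $h$ classes by (B). Split the $l$th class into $g$ blocks of $b$ variables, indexed by $V_l$. Each clause has at most one variable in each layer.

We assign to each clause a path, called its *route*. In a layer where the clause has a variable, the route uses the block of that variable. The remaining clauses are distributed evenly among the $g$ blocks of the layer. There are at most $\Delta N$ clauses, so each block lies on at most $\Delta b+\Delta hb$ routes. Hence each route meets fewer than $\ell=\Delta h(h+1)b$ others. We can therefore greedily give each clause a *slot* in $\{1,\dots,\ell\}$, so that clauses in the same slot have disjoint routes.

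For blocks $j,i$ in consecutive layers, define $e_{ji}\in\{0,1\}^\ell$ as follows. Its coordinate $\lambda$ is 1 if some route in slot $\lambda$ contains both $j$ and $i$. For a truth assignment $\omega_i$ of block $i$, define $u_i(\omega_i)\in\{0,1\}^\ell$ similarly. Its coordinate $\lambda$ is 1 if block $i$ lies on the route of a clause in slot $\lambda$ and $\omega_i$ makes no literal of that clause true.

Fix an assignment $\omega$ of all the variables. For a path $(i_1,\dots,i_h)$, consider the product

$$u_{i_1}(\omega_{i_1})\circ e_{i_1i_2}\circ u_{i_2}(\omega_{i_2})\circ\dots\circ u_{i_h}(\omega_{i_h}).$$

The routes in a slot are disjoint. So coordinate $\lambda$ of this product is 1 exactly when the path is the route of a clause in slot $\lambda$ that $\omega$ falsifies. Let $U(\omega)$ be the array with one row for each of the $m=g^h$ paths, containing the $f=2h-1$ factors above. Then $\omega$ satisfies the formula if and only if $\langle U(\omega)\rangle=0$.

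Take $\varphi$ from lemma 2. Put $A_{ji}=\varphi(e_{ji})$, and let $T_i$ consist of the numbers $t_i=\varphi(u_i(\omega_i))$. Then $\Phi(t)=\varphi[U(\omega)]$. Output one instance for every positive integer $S\le m^{1+C'f\ell}$ that decodes to the zero vector. The formula is satisfiable exactly when $\Phi$ attains one of these targets. The stated bounds follow because $m\le K^h$, and because $f$, $C'$ and $\ell/b$ depend only on $\Delta$. □

We now spend two dimensions on each list.

**Proposition 2.** Fix $g$ and $h$. Consider a path sum instance with $\beta$-bit data and lists of total size $n$. In $O^*(n)$ time, one can either answer No, or construct a short number $\gamma\ge1$ and a nonempty polytope $P\subseteq\mathbb R^{2K}$, given by $O(n)$ inequalities with short coefficients, such that

$$\max_{\xi\in P}\|\xi\|^2\ge\gamma\ \text{ for a Yes-instance},\qquad\max_{\xi\in P}\|\xi\|^2\le\gamma-\tfrac12\ \text{ for a No-instance}.$$

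**Proof.** Put $M=2^\beta$. Introduce two variables $x_i,y_i$ for each index $i$, and use the abbreviations

$$z_i=1\quad(i\in V_1),\qquad z_i=\sum_{j\in V_{l-1}}A_{ji}x_j\quad(i\in V_l,\ l\ge2).$$

Let $P$ be defined by the linear constraints

$$(\min T_i)\,z_i\le x_i\le(\max T_i)\,z_i,\qquad (t+t')x_i-tt'z_i\le y_i\le M^2z_i, \tag{1}$$

$$\sum_{i\in V_h}x_i=S. \tag{2}$$

In (1), $(t,t')$ runs over the pairs of consecutive elements of $T_i$ and the pair $t=t'=\min T_i$.

Any choice of $t_i\in T_i$ defines, layer by layer, a point with $x_i=t_iz_i$ and $y_i=t_i^2z_i$. This point satisfies (1), because $(t_i-t)(t_i-t')\ge0$ for each pair $(t,t')$. At this point, the left side of (2) equals $\Phi(t)$. The extreme values of $\Phi$ are attained by taking all $t_i$ smallest, or all largest. If $S$ lies outside the range between them, we answer No. Otherwise $P$ is nonempty, by convexity.

Consider any point of $P$. By induction on the layers, $z_i\ge1$ and $s_i:=x_i/z_i\in[\min T_i,\max T_i]$. Equation (2) reads $\Phi(s)=S$. Applying (1) to a pair with $t\le s_i\le t'$, we get

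$$G_i:=y_iz_i-x_i^2\ \ge\ z_i^2(s_i-t)(t'-s_i)\ \ge\ \operatorname{dist}(s_i,T_i)^2. \tag{3}$$

In particular, all coordinates on $P$ lie between $0$ and $M^{O(1)}$. Choose an integer $\Lambda=M^{O(1)}$ that bounds both $\|y\|$ on $P$ and the Lipschitz constant of $\Phi$ on $[1,M]^K$ for the maximum norm. Define

$$W_h=2\Lambda^2,\qquad W_{l-1}=(gM\Lambda W_l)^2,\qquad F=\Lambda^{-2}\|y\|^2-\sum_{l=1}^hW_l\sum_{i\in V_l}G_i.$$

For a Yes-instance, a solution gives a point of $P$ at which every $G_i$ vanishes, so $F\ge0$ there. For a No-instance, take any point of $P$, and let $t_i$ be an element of $T_i$ nearest to $s_i$. Then $\Phi(t)$ is an integer different from $S=\Phi(s)$, so $|s_i-t_i|\ge1/\Lambda$ for some $i$. By (3), $F\le1-2=-1$ throughout $P$.

We claim that $F$ is strictly convex. For $l\ge2$, the Cauchy–Schwarz inequality gives $\sum_{i\in V_l}z_i^2\le g^2M^2\sum_{j\in V_{l-1}}x_j^2$. Hence, on all of $\mathbb R^{2K}$,

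$$W_l\sum_{i\in V_l}y_iz_i\le\sum_{i\in V_l}\Big(\frac{y_i^2}{2\Lambda^2}+\frac{\Lambda^2W_l^2z_i^2}{2}\Big)\le\sum_{i\in V_l}\frac{y_i^2}{2\Lambda^2}+\frac{W_{l-1}}2\sum_{j\in V_{l-1}}x_j^2.$$

The terms $y_iz_i$ with $i\in V_1$ are linear. So the quadratic part of $F$ is at least $\frac12\big(\Lambda^{-2}\|y\|^2+\sum_lW_l\sum_{i\in V_l}x_i^2\big)$, which proves the claim.

Completing squares, write $F=\sum_{j=1}^{2K}\delta_jv_j^2-\gamma$, where all $\delta_j>0$ and the $v_j$ are rational affine coordinates. All these numbers are short, because the dimension is fixed. Setting $y_i=1$ for one $i\in V_1$ and all other variables to zero gives $F\le-1$, so $\gamma\ge1$.

Finally, choose short rationals $\kappa_j\ge\sqrt{\delta_j}$ such that $\sum_j(\kappa_j^2-\delta_j)v_j^2\le\frac12$ on $P$. In the coordinates $\xi_j=\kappa_jv_j$, we have $F+\gamma\le\|\xi\|^2\le F+\gamma+\frac12$ on $P$, as required. □

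## 5. The feasibility problem in high dimension

Two routine lemmas let us pass from polytopes to balls. The first is a form of Hoffman's error bound. For $P=\{\xi\mid a_j\cdot\xi\le\alpha_j\text{ for all }j\}$, let $P^\delta$ be obtained by replacing every $\alpha_j$ with $\alpha_j+\delta$.

**Lemma 3.** If $P$ is nonempty and has short coefficients, then there is an $H=2^{O(\beta)}$ such that, for all $\delta\ge0$, every point of $P^\delta$ is within distance $H\delta$ of $P$.

**Proof.** Let $\pi$ be the point of $P$ nearest to $\xi\in P^\delta$. Then $\xi-\pi=\sum\lambda_ja_j$ with $\lambda_j\ge0$, where the sum is over linearly independent constraints that are tight at $\pi$. Cramer's rule gives $\sum\lambda_j\le H\|\xi-\pi\|$. Thus $\|\xi-\pi\|^2=\sum\lambda_j(a_j\cdot\xi-\alpha_j)\le H\delta\|\xi-\pi\|$. □

**Lemma 4.** Let a box $Q$, a halfspace $a\cdot x\ge\alpha$ and a margin $\delta>0$ have short data. There is an $r_0=2^{O(\beta)}$ such that, for every short integer $r\ge r_0$, one can compute a ball of radius $r$ with a short centre and the following property. A point $x\in Q$ is interior to the ball if $a\cdot x\ge\alpha+\delta$, and exterior to it if $a\cdot x\le\alpha-\delta$.

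**Proof.** Put $o=\alpha a/\|a\|^2$ and $c=o+ra/\|a\|$. Then

$$\|x-c\|^2-r^2=\|x-o\|^2-2r(a\cdot x-\alpha)/\|a\|.$$

For $r\ge r_0$, this is at most $-1$ in the first case and at least $1$ in the second. Rounding $c$ to $O(\beta)$ bits changes it by less than 1 on $Q$. □

We can now prove the main result.

**Theorem 1.** Assume SETH. For every $\varepsilon>0$ there is a $d_0$ such that, in each fixed dimension $d\ge d_0$, none of the following problems can be solved in $O^*(n^{(1/2-\varepsilon)d})$ time:

(i) norm maximization;

(ii) feasibility, even if the balls are congruent and $Q$ is a cube;

(iii) largest empty ball;

(iv) width.

Consequently, each of these problems has exponent $(\frac12+o(1))d$ as $d\to\infty$.

**Proof.** We first reduce path sum to each of the four problems, in any dimension $d\ge2K+1$. Take $P$ and $\gamma$ from proposition 2. By adding coordinates that are constrained to vanish, we may write $P=\{\xi\in\mathbb R^{d-1}\mid a_j\cdot\xi\le\alpha_j\text{ for all }j\}$. Put $\mu=\max_P\|\xi\|^2$. For (i), it suffices to add one more such coordinate.

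For (ii), choose a short integer $R\ge\gamma$ with $P\subseteq[-R,R]^{d-1}$. Let $Q=[-R,R]^{d-1}\times[0,2R]$, and write its points as $(\xi,s)$. By lemma 3, there is a short $\delta>0$ such that $\|\xi\|^2\le\mu+\frac18$ on $P^{2\delta}$. Apply lemma 4 to the halfspaces $a_j\cdot\xi\ge\alpha_j+\delta$, with margin $\delta$ and a common radius $r\ge2R$. The resulting balls miss every point of $Q$ with $\xi\in P$. They cover every point of $Q$ with $\xi\notin P^{2\delta}$.

Add one more ball $B_0$ of radius $r$, centred at $(0,\dots,0,\zeta)$. Here $\zeta$ is a short positive rational with $\gamma-\frac38<r^2-\zeta^2<\gamma$, which implies $\zeta\ge R$. The power of $(\xi,s)$ with respect to $B_0$ is

$$\|\xi\|^2+s(s-2\zeta)-(r^2-\zeta^2),$$

and $s(s-2\zeta)\le0$ on $Q$. If $\mu\ge\gamma$, then a maximizer $\xi\in P$ gives an uncovered point $(\xi,0)$. If $\mu\le\gamma-\frac12$, then the power is negative at every point of $Q$ with $\xi\in P^{2\delta}$, so $Q$ is covered.

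Since these balls are congruent, the same instance also handles (iii).

For (iv), choose a short integer $B>0$ that bounds every $|\alpha_j|$, and every $|a_j\cdot\xi|$ on $P$. Consider the centrally symmetric system

$$|s|\le1,\qquad|a_j\cdot\xi+(B-\alpha_j)s|\le B\quad\text{for all }j.$$

Its section at $s=1$ is $P$. For $0\le s\le1$, its section is contained in $P^{2B(1-s)}$. By lemma 3, there is a short integer $\Omega>0$ such that $\|\xi\|^2\le\mu+\Omega^2(1-s)$ on these sections. Hence the maximum of $\|\xi\|^2+\Omega^2s^2$ over the system is exactly $\mu+\Omega^2$.

In the coordinates $X=(\xi,\Omega s)$, the system consists of $O(n)$ inequalities $|p_j\cdot X|\le1$. The point set $\{\pm p_j\}$ therefore has width

$$2\min_{\|u\|=1}\max_j|p_j\cdot u|=2/\sqrt{\mu+\Omega^2},$$

and this determines $\mu$.

It remains to compare running times. We may assume $\varepsilon<\frac14$. Take $\Delta$ from (A), and take $h$ and $c$ from proposition 1. These constants depend only on $\varepsilon$. For large $d$, let $K$ be the largest multiple of $h$ with $2K+1\le d$, so that $d\le2K+2h$.

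A $\Delta$-sparse formula with $N=Kb$ variables yields at most $K^{cb}$ geometric instances. Each has $O(2^b)$ objects and $O(b)$-bit data. An $O^*(n^{(1/2-\varepsilon)d})$ algorithm would thus decide satisfiability in time

$$K^{cb}\,2^{(1-2\varepsilon)(K+h)b}\,N^{O(1)}\ \le\ 2^{\left(1-2\varepsilon+\frac{h+c\log_2K}{K}\right)N}N^{O(1)}.$$

Once $d$ is so large that $h+c\log_2K<\varepsilon K$, this contradicts (A). □

## 6. Low dimensions and covering problems

This section uses a different intermediate problem, and needs no number fields.

**List problem:** We are given nonzero vectors $a_1,\dots,a_m\in\mathbb Z^k$, among them the unit vectors, and nonempty lists $T_1,\dots,T_m\subseteq\mathbb Z$ of total size $n$. Decide whether some $x\in\mathbb Z^k$ satisfies $a_j\cdot x\in T_j$ for all $j$.

Put $\delta_0=1/(2\max_j\|a_j\|_1)$. Call $x\in\mathbb R^k$ a *near-solution* if $\operatorname{dist}(a_j\cdot x,T_j)<\delta_0$ for all $j$. Rounding a near-solution moves each coordinate by less than $\delta_0$, and hence produces a solution.

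We identify $x$ with the polynomial of degree less than $k$ that satisfies $x(i)=x_i$ for $i=1,\dots,k$. By Newton's interpolation formula, evaluation at an integer is a linear form with integer coefficients. An instance is *polynomial* if all its forms are evaluations at positive integers, called *nodes*, and the nodes include $1,\dots,3k$. It is *binary* if all $a_j$ lie in $\{0,1\}^k$.

**Lemma 5.** Assume SETH. For each $k\ge2$, the list problem has exponent at least $k$ on polynomial instances. On binary instances, it has exponent at least $k-o(k)$.

**Proof.** *Polynomial instances.* Take a $\Delta$-sparse formula with $N=hkb$ variables, where $h\ge\Delta^2$. Form $h$ classes by (B), and split class $l$ into blocks $(l,1),\dots,(l,k)$ of size $b$. Choose powers $q_1,\dots,q_h$ of distinct fixed primes exceeding $k$, with $2^b\le q_l=O(2^b)$, and put $M=\prod q_l$.

Give the nodes $1,\dots,k$ the list $\{0,\dots,M-1\}$. Read the assignment of block $(l,i)$ from the last $b$ bits of $x(i)\bmod q_l$. By the Chinese remainder theorem, every assignment arises in this way.

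A clause meets each class at most once. So there is a node $\tau=O(2^{\Delta b})$ with $\tau\equiv i\pmod{q_l}$ for every block $(l,i)$ that the clause meets. The polynomial $(k-1)!\,x$ has integer coefficients, and $q_l$ is prime to $(k-1)!$. Hence $x(\tau)\equiv x(i)\pmod{q_l}$ for these blocks, and $x(\tau)$ determines whether the clause holds.

The values of $x$ at these nodes and at $1,\dots,3k$ lie in a range of $O(M2^{\Delta kb})$ integers. For each clause, list the integers in this range that satisfy it. Give the nodes $k+1,\dots,3k$ the whole range. The instance is equivalent to the formula, and

$$n=O\big(N2^{(1+\Delta k/h)N/k}\big).$$

Since $h$ can be taken arbitrarily large once $\Delta$ is fixed, an exponent below $k$ would contradict (A).

*Binary instances.* Put $h=\Delta^2$, and suppose that $g=\lfloor k/h\rfloor>h$. Form $h$ classes by (B), and reserve a group of $g$ coordinates for each class. Unused coordinates get the list $\{0\}$. A *mask* is a set consisting of $h$ coordinates from each group. Let $J$ be the number of masks.

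Each variable $v$ first picks a uniformly random coordinate $i(v)$ in the group of its class. It then picks a uniformly random mask $I(v)$ among those that avoid $i(v)$ and contain $i(u)$ for every neighbour $u$.

By symmetry, each pair $(I,i)$, with $i\notin I$ a reserved coordinate, is chosen by $N/(Jh(g-h))$ variables on average. Each of these counts has variance $O(N)$, because variables at distance greater than two choose independently. The sum of the squared deviations expands into $O(N^2)$ terms, each depending on $O(1)$ choices. The method of conditional expectations therefore finds, in polynomial time, an outcome in which every count is at most

$$b=\frac N{Jh(g-h)}+O(\sqrt N).$$

Write each reserved coordinate $x_i$ in base $k2^b$, with one digit per mask. The list of $x_i$ requires digit $I$ to be zero if $i\in I$, and less than $2^b$ otherwise. In the latter case, the bits of the digit are the values of the variables that chose $(I,i)$.

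For each clause, take the form $\sum_vx_{i(v)}$, summed over its variables. No carries occur. Digit $I(v)$ of this sum equals digit $I(v)$ of $x_{i(v)}$, because the other summands vanish there. So the sum determines whether the clause holds, and we list its satisfying values below $(k2^b)^J$.

This gives $n=2^{N/k'+o(N)}$, where $k'=h(g-h)\ge k-h-h^2$. If $\Delta$ is chosen by (A) for a given $\varepsilon$, the exponent is thus at least $(1-\varepsilon)(k-h-h^2)$ for all large $k$. □

**Theorem 2.** Assume SETH. For every $d\ge4$, the feasibility problem has exponent at least $\lfloor(d+2)/3\rfloor$. For $d=4$, its exponent is exactly 2.

**Proof.** Put $k=\lfloor(d+2)/3\rfloor$ and $D=\{2,5,\dots,3k-1\}$. We first claim the following. If a polynomial $G$ of degree at most $2k-2$ is nonnegative at $1,\dots,3k$, then its coefficients are $O\big(\sum_{\tau\in D}G(\tau)\big)$ in absolute value.

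By compactness, it suffices to show that $G=0$ when this sum vanishes. In that case $G$ has at least two zeros, counted with multiplicity, in each of the $k$ disjoint intervals $[3j-2,3j]$. This is more than its degree allows, and the claim follows.

Now take a polynomial instance whose list elements lie in $[-R,R]$, and let $\theta\in(0,1)$ be chosen later. Write points of $\mathbb R^d$ as $(v,y)$, with $v\in\mathbb R^k$. Let $x$ be the polynomial of degree less than $k$ whose values on $D$ are given by $v$.

The polynomials of degree at most $2k-2$ whose values on $D$ sum to zero form a space of dimension $2k-2\le d-k$. This space contains $x^2-\|v\|^2/k$. Let $y\mapsto z_y$ be a rational linear map onto it, and put

$$Q=[-R,R]^k\times[-\theta/d,\theta/d]^{d-k}.$$

Scale the map so that every $v\in[-R,R]^k$ extends to a point $(v,y)\in Q$ with $z_y=x^2-\|v\|^2/k$. Define the polynomial

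$$G=z_y+\frac{\|v\|^2+\|y\|^2}k-x^2+\theta.$$

On $Q$, we have $\sum_{\tau\in D}G(\tau)=\|y\|^2+k\theta\le(k+1)\theta$.

Extend each list by two sentinels $\pm\Gamma$, where $\Gamma>R$ and $\Gamma\ge1+|x(\tau)|$ on $Q$ for every node $\tau$. For consecutive elements $t<t'$ of an extended list with node $\tau$, consider the inequality

$$G(\tau)+(x(\tau)-t)(x(\tau)-t')\le0,$$

taken strict in the case of open balls. Its left side is $\|(v,y)\|^2/k$ plus an affine function. So it defines a ball, unless it has no solution, in which case we discard it.

If $x$ solves the list problem, choose $y$ with $z_y=x^2-\|v\|^2/k$. Then $G$ is a positive constant and all the products are nonnegative. Hence $(v,y)$ is uncovered.

Conversely, let $(v,y)\in Q$ be uncovered. For each list, the pair with $t\le x(\tau)\le t'$ gives

$$G(\tau)\ge(x(\tau)-t)(t'-x(\tau))\ge0.$$

By the claim, $G(\tau)\le2^{O(\beta)}\theta$ at every node. For a sufficiently small short $\theta$, each $x(\tau)$ is therefore at distance less than $\delta_0$ from $t$ or $t'$, and that element cannot be a sentinel. Thus $x$ is a near-solution.

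Lemma 5 now gives the lower bound. For $d=4$, it meets the upper bound of section 2. □

**Theorem 3.** Assume SETH. Minimum and maximum covering have exponent at least $d$ for congruent Euclidean balls, for every $d\ge2$. For congruent $L_1$-balls, they have exponent at least $d-o(d)$.

**Proof.** Take a polynomial instance with $k=d$. Let $Q=[-R,R]^d$ contain all its solutions, and put $\delta=\delta_0/2$. For each $j$ and each $t\in T_j$, apply lemma 4, with margin $\delta$ and a common radius, to the two halfspaces

$$a_j\cdot x\ge t-\delta,\qquad a_j\cdot x\le t+\delta.$$

Every point of $Q$ lies in at least one of the two balls. It lies in both if $a_j\cdot x=t$, and only if $|a_j\cdot x-t|<\delta_0$. The last inequality holds for at most one $t$ per list. So the maximum coverage equals $n+m$ if and only if the instance has a solution.

For minimum covering, use the halfspaces $a_j\cdot x\ge t+\delta$ and $a_j\cdot x\le t-\delta$ instead. No point of $Q$ lies in both balls. A point lies in neither if $a_j\cdot x=t$, and only if $|a_j\cdot x-t|<\delta_0$. So the minimum equals $n-m$ exactly for Yes-instances.

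For $L_1$-balls, start from a binary instance with $k=d-1$. Replace each form by

$$2a_j\cdot(x_1,\dots,x_k)-(x_1+\dots+x_d),$$

with list $2T_j$, and add the form $x_1+\dots+x_d$ with list $\{0\}$. Every old solution extends to a new one. A point that satisfies all the new conditions with error less than $\delta_0$ projects to an old near-solution.

Each new form has a coefficient vector $s\in\{-1,1\}^d$. For $\lambda\ge R$, we have $\|x-\lambda s\|_1=d\lambda-s\cdot x$ on $[-R,R]^d$. So, inside this cube, all the required halfspaces coincide with $L_1$-balls of one sufficiently large radius. The same counting applies, and lemma 5 completes the proof. □

## 7. Discussion

Under SETH, the enumerative methods of Crama and Ibaraki leave little room for improvement. By theorem 1, inspecting the whole power diagram is optimal up to a term $o(d)$ in the exponent. By theorem 3, their $O(n^d\log n)$ algorithms for maximum covering by closed balls and minimum covering by open balls have the optimal exponent.

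Theorem 3 also separates two of the norms that they mention. For $d\ge3$, maximum covering by $L_\infty$-balls takes $O(n^{d/2})$ time [6]. For $L_1$-balls, a search of the arrangement of facet hyperplanes has exponent at most $d$, and under SETH this is asymptotically optimal.

Several questions remain. We have not determined the exact exponent of feasibility for $d=3$ or for any $d\ge5$. The term $o(d)$ in theorem 1 is not explicit, because SETH does not say how fast the clause width must grow as $\varepsilon$ decreases. It would be interesting to know whether the exponent is exactly $d/2$ for every even $d$, as it is for $d=2$ and, under SETH, for $d=4$. Finally, our $L_1$ bound concerns covering only, and leaves the feasibility problem for that norm open.
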